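\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Er}{Err}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An elementary proof of the sharp oracle inequality for a semi-Markov regression from discrete data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the sharp oracle inequality of Barbu, Beltaief and Pergamenshchikov for a periodic signal sampled in L\'evy and semi-Markov noise. It uses neither stochastic calculus nor a renewal limit theorem, and the waiting times need only a bounded density and a finite variance. The robust oracle inequality and the Pinsker upper bound follow. The original argument implicitly treats the squared jump sizes as uncorrelated. Our bound accounts for their correlation by an explicit factor, and an example shows that the inequality is false without such a factor.
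\end{abstract}

\section{Introduction}

Let $S$ be an unknown $1$-periodic function, square integrable on $[0,1]$, and let
\begin{equation}\label{model}
dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n,
\end{equation}
where $\xi$ is the sum of a L\'evy process and a semi-Markov jump process. The data are the values of $y$ at $t_l=l/p$, $0\le l\le np$, for integers $n\ge1$ and $p\ge3$. When the noise has law $Q$, the risk of an estimator $\wh S$ is
$\cR_Q(\wh S,S)=\E\|\wh S-S\|^2$, with the norm of $\mathbf L_2[0,1]$.

Barbu, Beltaief and Pergamenshchikov \cite[Theorem 4.1]{BBP} proved that a penalized choice among weighted least squares estimators is nearly as good as the best of them. They deduced their robust and adaptive upper bounds from this inequality. Their proof follows the scheme of Konev and Pergamenshchikov \cite{KP09,KP15}, surveyed in \cite{PP}, and has three parts. First, the renewal density is shown to approach its limit at an integrable rate, by Fourier inversion and a shift of contour \cite[Section 5]{BBPc}. Second, the covariances of squared stochastic integrals are computed by It\^o's formula. Third, the selected estimator is compared with a fixed one through three auxiliary maxima and a bound on the penalty.

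Our aim is to remove the first two parts and shorten the third. On the sampling grid the noise acts as a finite sum of impulses, so the quantity to be controlled is an ordinary quadratic form. Its off-diagonal terms are orthogonal. Its diagonal is where the limit theorem seems necessary. However, for the trigonometric basis the functions $\phi_j^2-1$ are again almost orthogonal. Consequently, once the total energy of the impulses is subtracted, the diagonal can be bounded in absolute value, with no appeal to decay of correlations. The total energy is handled by Wald's identities. The oracle inequality then comes from one pathwise comparison of the cost function with the loss.

Several ingredients are known. Comparing both cost and loss with a deterministic risk is the classical approach to Mallows-type criteria; see Li \cite{Li}, Kneip \cite{Kn} and Cavalier, Golubev, Picard and Tsybakov \cite{CGPT}. Separating the diagonal of a quadratic form is standard; see Yaskov \cite{Ya} for dependent variables. The kernel $A$ below occurs within the It\^o computation of \cite{KP09}, and Galtchouk and Pergamenshchikov \cite{GP} use uniform bounds for sums of the $\phi_j^2-1$ in heteroscedastic regression. What we add is the reduction of the semi-Markov estimate to upper bounds on intensities and the variance of one scalar. Our comparison is with the proofs in \cite{BBP,BBPc,KP09}; the text of the later article \cite{BBP22} was not available to us.

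Sections \ref{s:cond} and \ref{s:sel} describe the noise and the procedure, and Section \ref{s:main} states the results. The noise estimate is proved in Section \ref{s:noise} and the oracle inequality in Section \ref{s:thm}; these two make up the whole proof of the main theorem. The remainder of Section \ref{s:proofs} and the Appendix treat the counterexample and the corollaries.

\section{Main conditions}\label{s:cond}

The noise is
\[
\xi_t=\varrho_1w_t+\varrho_2L_t+\varrho_3\sum_{k=1}^{N_t}Y_k,
\qquad N_t=\#\{k\ge1:T_k\le t\},\qquad T_k=\tau_1+\dots+\tau_k .
\]
Here $w$, $L$, $(\tau_k)$ and $(Y_k)$ are independent, $w$ is a standard Brownian motion, and $L$ is a centered pure jump L\'evy process whose L\'evy measure satisfies $\Pi(x^2)=1$ and $\Pi(x^4)<\infty$. The $\tau_k$ are positive and i.i.d., with law $\eta$ and mean $\check\tau$. We write
\[
\bar\varrho=\varrho_1^2+\varrho_2^2,\qquad
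\sigma=\sigma_Q=\bar\varrho+\varrho_3^2/\check\tau>0,
\]
and impose two conditions throughout.

\medskip
\noindent$\mathbf C_*$) \emph{The $Y_k$ are orthonormal, $m_4=\sup_k\E Y_k^4<\infty$, and $\E Y_iY_jY_kY_l=0$ whenever some index occurs an odd number of times.}

\medskip
\noindent$\mathbf H$) \emph{The law $\eta$ has a bounded density $g$, and $\E\tau_1^2<\infty$.}

\medskip
\noindent
Condition $\mathbf C_*$) is that of \cite{BBP}. Condition $\mathbf H$) is weaker than $\mathbf H_1$)--$\mathbf H_4$) there: $\mathbf H_3$) gives an exponential moment, and $\mathbf H_4$) makes the Fourier transform of $g$ integrable, so that $g$ has a bounded version.

The letter $C$ denotes constants depending only on $\eta$, $\Pi(x^4)$ and $m_4$. (The constants of \cite{BBP} also depend on $\eta$ and $\Pi$.) The dependence among the squared jumps is measured by
\[
\gamma_n=\frac1n\,\E\Big(\sum_{k=1}^{N_n}(Y_k^2-1)\Big)^2 .
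\]

\begin{remark}\label{r:gamma}
If $\Var(Y_1^2+\dots+Y_k^2)\le ck$ for all $k$, then $\gamma_n\le c\,\E N_n/n\le Cc$ by Lemma \ref{l:ren}. In particular, $\gamma_n\le C$ when the $Y_k^2$ are uncorrelated. The first version of \cite{BBP} assumes i.i.d.\ jumps and is in this case. The revised version states only $\mathbf C_*$), but its proof of Proposition 5.2 still uses $\E Y_i^2Y_k^2=1$ for $i\ne k$, when it drops the factor $Y_k^2$ from the term $J_1$.
\end{remark}

\section{Model selection}\label{s:sel}

We recall the procedure of \cite{BBP}. Let $\phi_1=1$, $\phi_{2k}(t)=\sqrt2\cos2\pi kt$ and $\phi_{2k+1}(t)=\sqrt2\sin2\pi kt$. Let $\Psi_j$ be the step function equal to $\phi_j(t_l)$ on the \emph{cell} $(t_{l-1},t_l]$. The functions $\Psi_1,\dots,\Psi_p$ are orthogonal in $\mathbf L_2[0,1]$. They have norm one, except that $\|\Psi_p\|^2=2$ for even $p$. With $\theta_j=(S,\Psi_j)$,
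\[
\wh\theta_j:=\frac1n\int_0^n\Psi_j\,dy=\theta_j+\frac{\zeta_j}{\sqrt n},
\qquad \zeta_j=\frac1{\sqrt n}\int_0^n\Psi_j\,d\xi .
\]
Put $d=\min(n,p-1)$. Let $\Lambda\subset[0,1]^d$ consist of $\nu$ weight vectors, let $|\Lambda|_*=\max_{\lambda\in\Lambda}\sum_j\lambda_j$, and write $|\cdot|$ for the Euclidean norm. For $\lambda\in\Lambda$ define
\[
\wh S_\lambda=\sum_{j=1}^d\lambda_j\wh\theta_j\Psi_j,\qquad
\Er(\lambda)=\|\wh S_\lambda-S\|^2 .
\]
Given $\delta>0$ and any estimator $\wh\sigma_n$ of $\sigma$, the selected estimator is $\wh S_*=\wh S_{\wh\lambda}$, where $\wh\lambda$ minimizes over $\Lambda$ the cost
\[
J(\lambda)=\sum_{j=1}^d\lambda_j^2\wh\theta_j^2
-2\sum_{j=1}^d\lambda_j\Big(\wh\theta_j^2-\frac{\wh\sigma_n}n\Big)
+\delta\,\frac{\wh\sigma_n|\lambda|^2}n .
\]
For unknown $\sigma$ the choice made in \cite{BBP} is
\begin{equation}\label{sighat}
\wh\sigma_n=\frac n{\check p}\sum_{j=[\sqrt n]}^{\check p}\wh\theta_j^2,
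\qquad \check p=\min(n,p),
\end{equation}
an empty sum being zero.

\section{Main results}\label{s:main}

\subsection{Oracle inequalities}

\begin{theorem}\label{t:main}
Under $\mathbf C_*)$ and $\mathbf H)$, for all $S$, $\Lambda$, $\wh\sigma_n$, $n\ge1$, $p\ge3$ and $0<\delta\le1/6$,
\begin{equation}\label{main}
\cR_Q(\wh S_*,S)\le\frac{1+3\delta}{1-3\delta}\,\E\min_{\lambda\in\Lambda}\Er(\lambda)
+C(1+\gamma_n)\frac{\sigma\nu}{\delta n}
+\frac{12|\Lambda|_*}n\,\E|\wh\sigma_n-\sigma| .
\end{equation}
In particular, if $\gamma_n$ is bounded, then with $\mathbf l^*=2+C(1+\sup_n\gamma_n)$,
\begin{equation}\label{orig}
\cR_Q(\wh S_*,S)\le\frac{1+3\delta}{1-3\delta}\min_{\lambda\in\Lambda}\cR_Q(\wh S_\lambda,S)
+\mathbf l^*\frac{\nu}{\delta n}\Big(\sigma+|\Lambda|_*\E|\wh\sigma_n-\sigma|\Big).
\end{equation}
\end{theorem}

Inequality \eqref{orig} is Theorem 4.1 of \cite{BBP}. In \eqref{main} the minimum is inside the expectation, and the last term has no factor $\nu/\delta$. By Remark \ref{r:gamma}, bounded $\gamma_n$ covers the theorem as first stated, and all jump sequences to which its original proof applies. We do not obtain \eqref{orig} from $\mathbf C_*$) alone, as the revised version asserts, because that assertion is false.

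\begin{proposition}\label{p:ex}
There is a noise satisfying $\mathbf C_*)$ and Conditions $\mathbf H_1)$--$\mathbf H_4)$ of \cite{BBP} for which \eqref{orig} holds with no constant $\mathbf l^*$, whether $\wh\sigma_n=\sigma$ or $\wh\sigma_n$ is given by \eqref{sighat}.
\end{proposition}

In the two corollaries we assume $\sup_n\gamma_n<\infty$, allow $C$ to depend on this bound, and use \eqref{sighat}. They correspond to Theorems 4.3, 4.4 and 4.7 of \cite{BBP}.

\begin{corollary}\label{c:sig}
If $S$ is continuously differentiable, $n\ge4$ and $0<\delta\le1/6$, then
\[
\cR_Q(\wh S_*,S)\le\frac{1+3\delta}{1-3\delta}\min_{\lambda\in\Lambda}\cR_Q(\wh S_\lambda,S)
+\frac{C\nu}{\delta n}\big(\sigma+\|\dot S\|^2\big)\Big(1+\frac{|\Lambda|_*\sqrt n}{\check p}\Big).
\]
\end{corollary}

We exclude $n\le3$ because \eqref{sighat} then involves $\theta_1$, which $\dot S$ does not control.

\subsection{Robust asymptotic efficiency}

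Fix $\Pi$, $\eta$ and the law of $(Y_k)$. Let $\cQ_n$ consist of the noise laws with $\sigma_Q\le\varsigma^*$, where $\ln\varsigma^*=o(\ln n)$. Put $\cR_n^*=\sup_{Q\in\cQ_n}\cR_Q$ and $\upsilon_n=n/\varsigma^*$. Choose $k^*\to\infty$ and $\varepsilon\to0$ with $k^*=o(\ln n)$ and $1/\varepsilon=n^{o(1)}$. Let $\Lambda$ consist of the Pinsker weights
\[
\lambda_j=\begin{cases}1,&j<j_*,\\ \big(1-(j/\omega)^\beta\big)_+,&j\ge j_*,\end{cases}
\qquad
\omega^{2\beta+1}=\frac{(\beta+1)(2\beta+1)}{\pi^{2\beta}\beta}\,t\,\upsilon_n,
\]
where $j_*=1+[\ln\upsilon_n]$, $\beta\in\{1,\dots,k^*\}$ and $t\in\{\varepsilon,2\varepsilon,\dots,[\varepsilon^{-2}]\varepsilon\}$. Let $W_r^k$ be the set of $k$ times continuously differentiable $1$-periodic functions with $\sum_{i=0}^k\|S^{(i)}\|^2\le r$.

\begin{corollary}\label{c:eff}
Let $p\ge n^{5/6}$. For $S$, $n$ and $\delta$ as in Corollary \ref{c:sig},
\begin{equation}\label{robust}
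\cR_n^*(\wh S_*,S)\le\frac{1+3\delta}{1-3\delta}\min_{\lambda\in\Lambda}\cR_n^*(\wh S_\lambda,S)
+\frac{U_n(1+\|\dot S\|^2)}{\delta n},
\end{equation}
where $U_n=n^{o(1)}$ does not depend on $S$ or $\delta$. If $\delta\to0$ and $1/\delta=n^{o(1)}$, then for all $k\ge1$ and $r>0$,
\[
\limsup_{n\to\infty}\upsilon_n^{\frac{2k}{2k+1}}\sup_{S\in W_r^k}\cR_n^*(\wh S_*,S)
\le r_k^*:=\big((2k+1)r\big)^{\frac1{2k+1}}\Big(\frac k{(k+1)\pi}\Big)^{\frac{2k}{2k+1}} .
\]
\end{corollary}

\begin{remark}
The family $\cQ_n$ contains Gaussian white noise of intensity $\varsigma^*$, for which $r_k^*$ is Pinsker's minimax constant \cite{Pi}. The procedure is therefore asymptotically efficient. As in \cite{BBP}, this Gaussian lower bound is quoted; no proof below uses it.
\end{remark}

\section{Properties of the regression model}\label{s:noise}

We need two textbook facts about the renewal process (cf.\ \cite[Chapter XI]{Fe} and \cite{Gu}), and include their proofs. Let $\rho=\sum_{k\ge1}g^{*k}$ be the intensity of the points $T_k$.

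\begin{lemma}\label{l:ren}
We have $\rho\le C$ and $\E(\check\tau N_n-n)^2\le Cn$.
\end{lemma}

\begin{proof}
Let $U=\sum_{k\ge0}\eta^{*k}$. Then $U[0,1]\le e\sum_{k\ge0}(\E e^{-\tau_1})^k<\infty$. Restarting at the first renewal in a unit interval shows that its mass is at most $U[0,1]$. Hence $U(I)\le C(1+|I|)$ for every interval $I$. By symmetry of the convolution integral, $g^{*2}(x)\le2\|g\|_\infty\Prob(2\tau_1\ge x)$. Therefore
\[
\rho(x)=g(x)+g^{*2}*U(x)\le\|g\|_\infty\big(1+2\,\E\,U[x-2\tau_1,x]\big)\le C .
\]
The stopping time $M=N_n+1$ thus has mean at most $Cn$, and $0<T_M-n\le\tau_M$. Wald's identities \cite[Chapter 1]{Gu} give
\[
\E(T_M-\check\tau M)^2=\Var(\tau_1)\,\E M,\qquad
\E(T_M-n)^2\le\E\sum_{k\le M}\tau_k^2=\E\tau_1^2\;\E M ,
\]
and the second claim follows from the triangle inequality.
\end{proof}

\begin{proposition}\label{p:noise}
For $x\in\bbr^p$ and $x\in\bbr^d$, respectively,
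\begin{align}
\E\Big(\sum_jx_j\zeta_j\Big)^2&\le C\sigma|x|^2,\label{lin}\\
\E\Big(\sum_jx_j(\zeta_j^2-\sigma)\Big)^2&\le C(1+\gamma_n)\sigma^2|x|^2.\label{quad}
\end{align}
\end{proposition}

\begin{proof}
By scaling assume $\sigma=1$, so that $\bar\varrho\le1$ and $\varrho_3^2\le\check\tau$. Let $u_l$ be the increment of $\varrho_1w+\varrho_2L$ over the $l$th cell. The $u_l$ are independent and centered, with
\[
\E u_l^2=\bar\varrho/p,\qquad
\E u_l^4=3\bar\varrho^2/p^2+\varrho_2^4\Pi(x^4)/p\le C/p .
\]
List the pairs $(t_l,u_l)$, $1\le l\le np$, and $(T_k,\varrho_3Y_k)$, $1\le k\le N_n$, together as impulses $(s_\alpha,Z_\alpha)$. Since $\Psi_j$ is constant on cells,
\[
\zeta_j=n^{-1/2}\sum_\alpha Z_\alpha\Psi_j(s_\alpha).
\]

\emph{Orthogonality.} Given $(T_k)$, the $Z_\alpha$ are orthogonal, and so are the products $Z_\alpha Z_\beta$ indexed by unordered pairs $\alpha\ne\beta$. Indeed, multiply the products of two different pairs. If some $u_l$ occurs exactly once, the mean is zero by independence. Otherwise we have a multiple of $u_l^2Y_iY_k$ with $i\ne k$, or of four $Y$'s one of which occurs once, and $\mathbf C_*$) applies.

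\emph{Intensity bounds.} If $F(s)\ge0$ and $G(s,t)\ge0$ are constant on cells in each variable, then
\begin{equation}\label{int}
\E\sum_\alpha(Z_\alpha^2+Z_\alpha^4)F(s_\alpha)\le C\int_0^nF,\qquad
\E\sum_{\alpha\ne\beta}Z_\alpha^2Z_\beta^2\,G(s_\alpha,s_\beta)\le C\int_0^n\!\!\int_0^nG .
\end{equation}
To see this, average first over the amplitudes, using $\E Y_i^2Y_k^2\le m_4$. Each grid point receives weight at most $C/p$, which turns its sum into an integral. Each renewal point receives weight at most $C$. The points $T_k$ have intensity $\rho\le C$, and the pairs $(T_i,T_k)$, $i<k$, have intensity $\rho(s)\rho(t-s)\le C$ on $s<t$.

For $f=\sum_jx_j\Psi_j$, orthogonality shows that the left side of \eqref{lin} equals $n^{-1}\E\sum_\alpha Z_\alpha^2f^2(s_\alpha)$. By \eqref{int} this is at most $C\|f\|^2\le2C|x|^2$, proving \eqref{lin}.

For \eqref{quad}, put $A(s,t)=\sum_jx_j\Psi_j(s)\Psi_j(t)$ and $a=\sum_jx_j(\Psi_j^2-1)$. Then
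\begin{equation}\label{split}
n\sum_jx_j(\zeta_j^2-1)
=\sum_{\alpha\ne\beta}Z_\alpha Z_\beta A(s_\alpha,s_\beta)
+\sum_\alpha Z_\alpha^2a(s_\alpha)
+\Big(\sum_\alpha Z_\alpha^2-n\Big)\sum_jx_j .
\end{equation}
It suffices to bound the second moment of each term by $C(1+\gamma_n)n^2|x|^2$.

For the first term, orthogonality and \eqref{int} give
\[
2\,\E\sum_{\alpha\ne\beta}Z_\alpha^2Z_\beta^2A^2(s_\alpha,s_\beta)
\le C\int_0^n\!\!\int_0^nA^2=Cn^2|x|^2 .
\]

For the second, expand the square and apply \eqref{int} to get
\[
C\int_0^na^2+C\Big(\int_0^n|a|\Big)^2\le 2Cn^2\|a\|^2 .
\]
Now $\phi_1^2-1=0$, and $\phi_j^2(t)-1=\pm\cos(4\pi[j/2]t)$ for $2\le j<p$. On the grid these cosines are orthogonal unless $[i/2]=[j/2]$ or $[i/2]+[j/2]=p/2$. Each row of their Gram matrix thus has at most four nonzero entries, of modulus at most one. Hence $\|a\|^2\le4|x|^2$.

For the third, $(\sum_jx_j)^2\le n|x|^2$ since $d\le n$, and
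\[
\sum_\alpha Z_\alpha^2-n=\sum_{l=1}^{np}(u_l^2-\E u_l^2)
+\varrho_3^2\sum_{k=1}^{N_n}(Y_k^2-1)+\varrho_3^2\Big(N_n-\frac n{\check\tau}\Big).
\]
These summands have second moments at most $Cn$, $Cn\gamma_n$ and $Cn$, by independence, the definition of $\gamma_n$ and Lemma \ref{l:ren}, respectively.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}}\label{s:thm}

For $\lambda\in\Lambda$ put $b_j=(1-\lambda_j)\theta_j$, $j\le d$, and
\[
R(\lambda)=\Big\|S-\sum_j\lambda_j\theta_j\Psi_j\Big\|^2+\frac{\sigma|\lambda|^2}n
\ \ge\ |b|^2+\frac{\sigma|\lambda|^2}n .
\]
The random variable $c=\|S\|^2+2n^{-1/2}\sum_{j\le d}\theta_j\zeta_j$ does not depend on $\lambda$. Substituting $\wh\theta_j=\theta_j+\zeta_j/\sqrt n$ and omitting the argument $\lambda$, we find
\begin{align}
\Er&=R+X_1,\label{id1}\\
J+c&=\Er+X_2+\delta\,\frac{\sigma|\lambda|^2}n
+\frac{\wh\sigma_n-\sigma}n\Big(2\sum_j\lambda_j+\delta|\lambda|^2\Big),\label{id2}
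\end{align}
where
\[
X_1=\frac1n\sum_j\lambda_j^2(\zeta_j^2-\sigma)-\frac2{\sqrt n}\sum_j\lambda_jb_j\zeta_j,
\qquad
X_2=\frac2{\sqrt n}\sum_jb_j\zeta_j-\frac2n\sum_j\lambda_j(\zeta_j^2-\sigma).
\]
The last term of \eqref{id2} has modulus at most $D=3|\Lambda|_*|\wh\sigma_n-\sigma|/n$. Since $0\le\lambda_j\le1$, Proposition \ref{p:noise} gives $\E X_i^2\le C(1+\gamma_n)\sigma R/n$. Consequently
\begin{equation}\label{W}
W=\sum_{\lambda\in\Lambda}\frac{X_1^2+X_2^2}{4\delta R}
\qquad\text{satisfies}\qquad
\E W\le C(1+\gamma_n)\frac{\sigma\nu}{\delta n}.
\end{equation}
(If $R=0$, then $X_1=X_2=0$ and the term is omitted.) For every $\lambda$,
\[
|X_i|\le\delta R+\frac{X_i^2}{4\delta R}\le\delta R+W .
\]
Hence \eqref{id1} gives $R\le(\Er+W)/(1-\delta)\le\frac32(\Er+W)$, and \eqref{id2} gives
\[
|J+c-\Er|\le2\delta R+W+D\le3\delta\Er+\tfrac32W+D
\]
simultaneously on $\Lambda$. As $\wh\lambda$ minimizes $J+c$, it follows that
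\[
(1-3\delta)\Er(\wh\lambda)\le(1+3\delta)\min_{\lambda\in\Lambda}\Er(\lambda)+3W+2D .
\]
Divide by $1-3\delta\ge1/2$ and take expectations to obtain \eqref{main}. Since $\nu/\delta\ge6$, this implies \eqref{orig}. \qed

\subsection{Proof of Proposition \ref{p:ex}}

Take $g(t)=te^{-t}\mathbf 1_{\{t>0\}}$. This density is Lipschitz, has an exponential moment, and its Fourier transform is a multiple of $(1-i\theta)^{-2}$, so it satisfies $\mathbf H_1$)--$\mathbf H_4$) of \cite{BBP}. Take $\varrho_1=\varrho_2=0$ and $\varrho_3^2=\check\tau$, so that $\sigma=1$. Let $Y_k=\sqrt6\,\chi G_k$, where the $G_k$ are independent standard normal variables and $\chi$ is an independent Bernoulli variable of mean $1/6$. Then $\mathbf C_*$) holds.

Let $p\to\infty$ through odd values, and take
\[
n=p^2,\qquad \delta=1/30,\qquad S=\Psi_p/\sqrt p,\qquad
\Lambda=\{\mathbf 0,\mathbf 1\}\subset[0,1]^{p-1}.
\]
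The estimator \eqref{sighat} equals $(1+\zeta_p/\sqrt p)^2$. By \eqref{lin}, both choices of $\wh\sigma_n$ satisfy $\E|\wh\sigma_n-1|=O(p^{-1/2})$. With $V=\sum_{j<p}\zeta_j^2$,
\[
\Er(\mathbf 0)=\frac1p,\qquad \Er(\mathbf 1)=\frac1p+\frac Vn,\qquad
J(\mathbf 1)-J(\mathbf 0)=\frac{(2+\delta)(p-1)\wh\sigma_n-V}n .
\]
For any fixed $\mathbf l^*$, the right side of \eqref{orig} is therefore $(11/9+o(1))/p$.

On the other hand, $\mathbf 1$ is selected when $V>3p\wh\sigma_n$, and $V=0$ when $\chi=0$. Thus
\[
\Er(\wh\lambda)\ge\frac1p+\frac{V-3p\wh\sigma_n\chi}n .
\]
Since $\sum_{j\le p}\Psi_j^2\equiv p$, Lemma \ref{l:ren} and \eqref{lin} give $\E V=p\check\tau\,\E N_n/n-\E\zeta_p^2=p+O(1)$. Also $\E\wh\sigma_n\chi\to1/6$. The left side of \eqref{orig} is therefore at least $(3/2+o(1))/p$. \qed

\subsection{Proof of Corollary \ref{c:sig}}

By Theorem \ref{t:main} it is enough to show that
\[
\check p\,\E|\wh\sigma_n-\sigma|\le C\big(\|\dot S\|^2+\sigma\sqrt n\big).
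\]
Let $m=[\sqrt n]\ge2$. If $m>p$, then $\wh\sigma_n=0$ and the bound is clear. Otherwise Lemma \ref{l:app} and Bessel's inequality give $\sum_{j=m}^p\theta_j^2\le8\|\dot S\|^2/m^2\le32\|\dot S\|^2/n$. With sums over $m\le j\le\check p$,
\[
\check p\,(\wh\sigma_n-\sigma)=n\sum\theta_j^2+2\sqrt n\sum\theta_j\zeta_j
+\sum(\zeta_j^2-\sigma)-(m-1)\sigma .
\]
By Proposition \ref{p:noise}, the two middle terms have mean modulus at most $C\sqrt\sigma\|\dot S\|$ and $C\sigma\sqrt n$. Here a summand $\zeta_p^2-\sigma$, if present, is bounded separately by \eqref{lin}. \qed

\subsection{Proof of Corollary \ref{c:eff}}

We have $\nu=n^{o(1)}$, $|\Lambda|_*\le n^{1/3+o(1)}$ and $\check p\ge n^{5/6}$. Taking the supremum over $\cQ_n$ in Corollary \ref{c:sig} gives \eqref{robust}.

By \eqref{id1} and \eqref{W}, $\cR_Q(\wh S_\lambda,S)\le(1+\delta)R(\lambda)+n^{-1+o(1)}$. So it remains to bound $R(\lambda)$ for one $\lambda$, uniformly in $S\in W_r^k$ and $Q\in\cQ_n$. Take $\beta=k$ and $t=[r/\varepsilon]\varepsilon$. For large $n$ this choice is admissible and $j_*<\omega<d$; set $\lambda_j=0$ for $j>d$.

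The map $f\mapsto f-\sum_j\lambda_j(f,\Psi_j)\Psi_j$ is a contraction of $\mathbf L_2[0,1]$. Hence Lemma \ref{l:app} with $m=p$ gives, for $c_j=(S,\phi_j)$,
\[
\Big\|S-\sum_j\lambda_j\theta_j\Psi_j\Big\|
\le\Big(\sum_{j\ge j_*}(j/\omega)^{2k}c_j^2\Big)^{1/2}+\frac{2\sqrt r}p
\le(1+o(1))\frac{\sqrt r}{(\pi\omega)^k}.
\]
The last step uses $\sum_j(2\pi[j/2])^{2k}c_j^2\le r$, $j_*\to\infty$ and $\omega^k=o(p)$. Moreover,
\[
|\lambda|^2\sim\omega\int_0^1(1-u^k)^2du=\frac{2k^2\omega}{(k+1)(2k+1)},
\qquad
\frac r{(\pi\omega)^{2k}}\sim\frac{k}{(k+1)(2k+1)}\,\frac\omega{\upsilon_n}.
\]
Since $\sigma/n\le1/\upsilon_n$, we conclude that
\[
R(\lambda)\le(1+o(1))\frac k{k+1}\,\frac\omega{\upsilon_n}
=(r_k^*+o(1))\,\upsilon_n^{-2k/(2k+1)} ,
\]
as required. \qed

\appendix
\section{Appendix: a property of the Fourier coefficients}

\begin{lemma}\label{l:app}
Let $S$ be $1$-periodic and continuously differentiable, and let $c_j=(S,\phi_j)$. Then $\|S-\sum_{j<m}c_j\Psi_j\|\le2\|\dot S\|/m$ for $2\le m\le p$.
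\end{lemma}

\begin{proof}
Put $f=\sum_{j<m}c_j\phi_j$. Parseval's identity gives $\|S-f\|\le\|\dot S\|/m$ and $\|\dot f\|\le\|\dot S\|$. On the $l$th cell, $\sum_{j<m}c_j\Psi_j$ equals $f(t_l)$, and $|f(t)-f(t_l)|^2\le p^{-1}\int_{t_{l-1}}^{t_l}\dot f^2$. Its distance from $f$ is therefore at most $\|\dot f\|/p\le\|\dot S\|/m$.
\end{proof}

\end{document}
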